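# Order-One Fluctuations Can Emerge in Balanced Networks Arbitrarily Close to Full Recurrent Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong feedback normally confines the population-wide fluctuations of a balanced network to size $N^{-1/2}$. For strong low-rank plus random connectivity, Landau and Sompolinsky proposed that these fluctuations are fixed by the alignment matrix of the left- and right-singular vectors, and reach order one when this matrix becomes singular. We give a rigorous theory of their model and show that singular alignment is neither necessary nor sufficient. We assume fixed rank, independent rows of the singular vectors, Gaussian random couplings and initial inputs, and a smooth bounded transfer function. We take $N\to\infty$ on finite time intervals, at any gain.

We first prove a central limit theorem for the network's response that holds simultaneously for all bounded low-dimensional inputs. It yields a closed random equation for the motion along any attracting manifold of balanced states. Our main result concerns undriven tanh networks of rank at least two. For every alignment matrix with singular values below one and negative-definite feedback, we construct non-Gaussian singular vectors for which the network stays tightly balanced while its macroscopic rates fluctuate at order one. The construction needs isotropically distributed preferred directions and otherwise only strict inequalities. At full alignment this behavior is impossible. We also find the exact Gaussian law around nondegenerate stable balanced states. It confirms the alignment formula for Gaussian singular vectors and corrects it in general. Finally, we exhibit rank-one networks with zero alignment whose fluctuations have size $N^{-1/6},N^{-1/10},\dots$

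# Introduction

In the balanced state, large excitatory and inhibitory currents cancel through the dynamics of the network itself [1]. The same feedback suppresses shared fluctuations [2]. A randomly connected rate network can therefore be chaotic at the level of single neurons while its population rates are almost constant [3,4]. Cortical activity, however, often varies coherently across many cells. Can a balanced network produce such variability on its own?

One known route is to remove the feedback from a population mode, by making the structured connectivity effectively feedforward [5,6,7]. This is a fine-tuned condition. To relax it, Landau and Sompolinsky [8] studied arbitrary strong low-rank structure and introduced the alignment matrix $\hat V$ between its column-space and row-space. They obtained linear balance equations and a macroscopic covariance proportional to $N^{-1}[(\hat V\hat V^T)^{-1}-I]$. In that theory, incomplete alignment enlarges the fluctuations, but they still vanish as $N\to\infty$ unless $\hat V$ is singular to within $N^{-1/2}$.

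We show that incomplete alignment can do much more. The misaligned part of a read-out vector is orthogonal to the column-space, but it need not be orthogonal to nonlinear functions of the columns. Firing rates are such functions. The balance equations are therefore nonlinear in general, and they can have a continuum of solutions even when $\hat V$ is almost orthogonal. Along a continuum there is no strong restoring force, so microscopic fluctuations move the whole population at a speed independent of $N$. The network finds the direction without feedback by spontaneously breaking a symmetry.

Proving this requires control of population averages to precision $o(N^{-1/2})$, along a macroscopic trajectory that is itself random and depends on every synapse. A mean-field limit, or a central limit theorem for a fixed input, is not enough. We prove a central limit theorem that is uniform over all bounded measurable macroscopic trajectories, and then close the feedback loop path by path.

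Section I defines the model. Section II reduces it to a low-dimensional random equation. Section III contains the main result. Section IV treats isolated balanced states, where we correct the alignment formula and find anomalous exponents. Section V gives two biological examples. The longer proofs are in the Appendix.

# Results

## I. Model

We consider the network of [8],

$$\frac{dh}{dt}=-h+\Big(\frac1{\sqrt N}U\Sigma V^T+J\Big)r+\sqrt N\,Uf,\qquad r_i=\phi(h_i).\tag{1}$$

Here $U$ and $V$ are $N\times D$ with $D$ fixed, $\Sigma$ is positive and diagonal, and $f\in\mathbb R^D$. We assume the following throughout.

* The function $\phi$ is smooth, and it and each of its derivatives are bounded.
* The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$, with any gain $g>0$.
* Neurons carry i.i.d. random vectors $\omega_i$, called *labels*. The rows $u_i,v_i$ of $U,V$ are functions of $\omega_i$ with all moments finite.
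* The initial state is $h(0)=Ua_{\rm in}+x^0$, where $a_{\rm in}\in\mathbb R^D$ is fixed and the $x_i^0$ are independent $\mathcal N(0,\Delta_0)$ with $\Delta_0>0$. The labels, $J$ and $x^0$ are independent.

Brackets $\langle\cdot\rangle$ denote single-neuron expectations. Whenever we speak of alignment, we normalize $\langle uu^T\rangle=\langle vv^T\rangle=I$ and set $\hat V=\langle uv^T\rangle$. Its singular values are at most one. Alignment is *full* if $\hat V$ is orthogonal. The macroscopic rates are $\hat r^N=U^Tr/N$. The predictions of [8] for their mean and covariance are

$$\Sigma\hat V^T\hat r+f=0,\qquad \hat C=\frac CN\big[(\hat V\hat V^T)^{-1}-I\big],\tag{2}$$

where $C$ is the single-neuron autocorrelation.

We split the input according to its source, $h=Ua^N+x$, with

$$\dot a^N=-a^N+\sqrt N\Big(\frac1N\Sigma V^Tr+f\Big),\qquad a^N(0)=a_{\rm in},\tag{3}$$

$$\dot x=-x+J\phi(Ua^N+x),\qquad x(0)=x^0.\tag{4}$$

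The network is *tightly balanced* on a time interval if $\sup_t(|a^N|+|\dot a^N|)$ is bounded in probability as $N\to\infty$. The currents of size $\sqrt N$ in (3) then cancel at every instant.

## II. Reduction to the Balance Subspace

### A. Microscopic Dynamics

As in the heuristic theories of [7,9], we first replace $a^N$ in (4) by a prescribed bounded measurable path $a:[0,T]\to\mathbb R^D$, which we call a *control*. Let $r_i^a(t)$ be the resulting rates.

The corresponding mean-field neuron has input $h_t=u\cdot a(t)+x_t$, where $x_t$ is a centered Gaussian process independent of the label. Write $r_t,r_t',r_t''$ for $\phi,\phi',\phi''$ evaluated at $h_t$, with a superscript $a$ when needed. The covariance of $x_t$ solves

$$\Delta^a(t,s)=\Delta_0e^{-t-s}+\mathcal I\big[\langle r_tr_s\rangle\big],\qquad \mathcal I[k](t,s)=g^2\!\int_0^t\!\!\int_0^s e^{t'-t+s'-s}k(t',s')\,ds'dt'.\tag{5}$$

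We abbreviate $\Delta^a(t)=\Delta^a(t,t)$. Appendix A constructs these neurons for all controls on one probability space.

Let $\mathbb G$ be the centered Gaussian process, indexed by square-integrable single-neuron variables, with

$$\mathbb E\,\mathbb G(\psi)\mathbb G(\psi')=\langle\psi\psi'\rangle-\langle\psi\rangle\langle\psi'\rangle .$$

Let $q^a(t,s)$ solve the linearization of (5) driven by $\mathbb G$:

$$\begin{aligned}q^a&=\mathcal I\big[\mathbb G(r_tr_s)+\mathcal Lq^a\big],\\ \mathcal Lq(t,s)&=\tfrac12\langle r_t''r_s\rangle q(t,t)+\langle r_t'r_s'\rangle q(t,s)+\tfrac12\langle r_tr_s''\rangle q(s,s).\end{aligned}\tag{6}$$

A *read-out* is a function $w$ of the label with all moments finite.

**Theorem 1.** *Fix $T,R<\infty$. Jointly for any finite list of read-outs,*

$$\sqrt N\Big(\frac1N\sum_iw_ir_i^a(t)-\langle wr_t^a\rangle\Big)\ \Longrightarrow\ \Xi_t^w[a]:=\mathbb G(wr_t)+\tfrac12\langle wr_t''\rangle\,q^a(t,t).\tag{7}$$

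*The convergence is in law, in the supremum norm over $t\le T$ and all measurable controls with $|a|\le R$.*

The proof is in Appendix B. Because the convergence is uniform, we may insert a control that depends on the network.

### B. Balance Subspace Dynamics

Let $\phi_\Delta(y)=\langle\phi(y+\sqrt\Delta z)\rangle$ with $z$ standard Gaussian, and define

$$F(\alpha,\Delta)=\Sigma\langle v\,\phi_\Delta(u\cdot\alpha)\rangle+f.\tag{8}$$

At every alignment, (3) can be written exactly as

$$\dot a^N=-a^N+\sqrt N\,F\big(a^N(t),\Delta^{a^N}(t)\big)+\xi_t^N[a^N],\tag{9}$$

and Theorem 1 gives $\xi^N\Rightarrow\xi:=\Sigma\,\Xi^v$.

The balance equations are thus $F=0$. They reduce to the linear equations in (2) if $\langle v\,|\,u\rangle=\hat V^Tu$, as holds for jointly Gaussian $u,v$. Otherwise the effective-feedforward input, taken to be of order one in [8], can be of order $\sqrt N$.

We call $\mathcal B\subset\mathbb R^D\times(0,\infty)$ an *attracting balanced manifold with $d$ free modes* if:

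* it is a relatively open subset of $\{F=0\}$ and a smooth embedded manifold of dimension $d+1$;
* at each of its points, $A=\partial_\alpha F$ has $D-d$ eigenvalues with negative real part.

Then $\mathbb R^D=\ker A\oplus\operatorname{range}A$ (Appendix D). Let $P$ be the projection onto $\ker A$ along $\operatorname{range}A$.

**Theorem 2.** *Let $\mathcal B$ be an attracting balanced manifold. Suppose that the solution of $d\alpha/ds=F(\alpha,\Delta_0)$ started at $a_{\rm in}$ converges to a point $a_0$ with $(a_0,\Delta_0)\in\mathcal B$. Then, almost surely, the equation*

$$\dot a=P\big(-a+\xi_t[a]\big)-(A-P)^{-1}\partial_\Delta F\;\dot\Delta^a(t),\qquad (a(t),\Delta^a(t))\in\mathcal B,\qquad a(0)=a_0,\tag{10}$$

*has a unique solution up to a time $t_*>0$. Either $t_*=T$, or the solution leaves every compact subset of $\mathcal B$.*

*The networks can be realized on one probability space so that, almost surely and locally uniformly on $(0,t_*)$, we have $a^N\to a$ and $\hat r^N\to\langle ur_t^a\rangle$, and $\dot a^N$ stays bounded. If $a_{\rm in}=a_0$, the same holds on $[0,t_*)$.*

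The proof is in Appendices C and D. For $d=0$ the limit is deterministic. For $d\ge1$ the Gaussian field enters at order one, and it is evaluated on the history that it has itself produced.

The theorem also applies to the nearly singular regime left open in Appendix F of [8], provided the remaining modes are stable. Corrections $\tilde v/\sqrt N$ and $\tilde f/\sqrt N$ to $v$ and $f$ merely add $\Sigma\langle\tilde vr_t^a\rangle+\tilde f$ to $\xi$, and the proof is unchanged. Our main interest is in free modes that arise when $\hat V$ is invertible.

## III. Incomplete Alignment Permits Order-One Fluctuations

Let $\phi=\tanh$, $f=0$ and $D\ge2$. Give each neuron three independent attributes: a preferred direction $\theta$, uniform on the unit sphere of $\mathbb R^D$; a bounded pair $(\lambda,\mu)$ of input and output strengths; and a standard Gaussian vector $\eta$. Set

$$u=\lambda\theta,\qquad v=-\mu B\theta+B'\eta,\tag{11}$$

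where $B'$ is invertible and $\Sigma B$ has positive-definite symmetric part. Then

$$F(\alpha,\Delta)=-\Gamma(|\alpha|,\Delta)\,\Sigma B\frac{\alpha}{|\alpha|},\qquad \Gamma(\rho,\Delta)=\langle\mu\theta_1\phi_\Delta(\lambda\rho\theta_1)\rangle .$$

By (5), the variance $\Delta^a(t)$ always lies below $\Delta_{\max}=\Delta_0+g^2+1$. We ask that, for some $0<\rho_1<\rho_2$ and all $\Delta\in[0,\Delta_{\max}]$,

$$\Gamma(\rho_1,\Delta)<0<\Gamma(\rho_2,\Delta),\qquad \partial_\rho\Gamma>0\ \text{ on }[\rho_1,\rho_2].\tag{12}$$

In words, feedback is positive at one amplitude and negative at a larger one. This can happen when the neurons that supply positive feedback saturate first. Between the two amplitudes lies a sphere of balanced states, of radius $\rho(\Delta)$.

**Theorem 3.** *Let $\phi=\tanh$, $f=0$ and $D\ge2$, and fix any $g,\Delta_0>0$. Let $\hat V$ be any matrix whose singular values are below one and for which $\Sigma\hat V^T+\hat V\Sigma$ is negative definite. Then some normalized label law of the form (11) satisfies (12) and has alignment matrix $\hat V$.*

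*For every law of the form (11) satisfying (12), and every $a_{\rm in}$ with $\rho_1<|a_{\rm in}|<\rho_2$, the following hold.*

*(a) The network is tightly balanced on every compact subinterval of $(0,\infty)$. On such intervals $\hat r^N$ converges in law to a process $\hat r(t)=|\hat r(t)|\,n(t)$, whose length is bounded below by a positive constant.*

*(b) Let $n^N=\hat r^N/|\hat r^N|$. For all $0<t_1<t_2$ and $\epsilon>0$, each of the events*

$$n^N(t_1)\cdot n^N(t_2)<-1+\epsilon\qquad\text{and}\qquad n^N(t_1)\cdot n^N(t_2)>1-\epsilon$$

*has probability bounded away from zero as $N\to\infty$.*

*(c) Suppose that $B$, $B'$ and $\Sigma=\sigma I$ are multiples of the identity. As $\sigma\to0$, after $N\to\infty$, the velocity $\sigma^{-1}\rho\,\dot n(t)$ converges on finite intervals to a centered Gaussian process orthogonal to $n(0)$. Each of its components has covariance $\langle v_\perp^2r_tr_s\rangle$. Here $v_\perp$ is a component of $v$ orthogonal to $n(0)$, and $r_t$ is the mean-field rate with the direction frozen at $n(0)$.*

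The proof is in Appendix E. For example, $\hat V=-0.999\,I$ is allowed. Equation (2) would then give $\hat r=0$, with variance about $0.002\,C/N$. In our network the macroscopic pattern has an amplitude independent of $N$, and in any time window it nearly reverses with a probability that does not vanish. Part (c) identifies what moves it: the velocity inherits the temporal correlations of single neurons.

The inequalities (12) are strict. Within the class (11), one may therefore perturb the law of $(\lambda,\mu)$, the matrices $B,B',\Sigma$ and the gain. Two ingredients cannot simply be dropped.

**Proposition 4.** *(i) At full alignment, a tightly balanced network has $\hat r^N=-(\Sigma\hat V^T)^{-1}f+O(N^{-1/2})$ in probability.*

*(ii) For any fixed $\phi$, $\Sigma$ and label law, the drives $f$ that admit an attracting balanced manifold with $d\ge1$ form a Lebesgue-null set.*

*Proof.* (i) If $\hat V$ is orthogonal, then $\langle|v-\hat V^Tu|^2\rangle=D-\operatorname{Tr}\hat V\hat V^T=0$. Hence $V^Tr/N=\hat V^T\hat r^N$, and the claim follows from (3).

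(ii) The tangent space of $\mathcal B$ has dimension $d+1$, while $\ker A$ has dimension $d$. So $\Delta$ is a submersion on $\mathcal B$ and takes some rational value. At that value, $-f$ is a critical value of $\alpha\mapsto\Sigma\langle v\phi_\Delta(u\cdot\alpha)\rangle$. Apply Sard's theorem for each rational $\Delta$. ∎

Thus this mechanism needs incomplete alignment, and it needs a reason for the drive to be special. Symmetry is such a reason, since an untuned drive has no component along the tuned modes (see Section V B).

## IV. Fluctuations Around Isolated Balanced States

### A. The Gaussian Law

Suppose that $d=0$ in Theorem 2. Let $a^*$ be the deterministic solution of (10), and evaluate all brackets along it. The relevant overlap is now the gain-weighted matrix

$$K_t=\langle vu^Tr_t'\rangle,$$

which is invertible because $A=\Sigma K_t$. Define $\beta(t)$ and $q(t,s)$ by the linear system

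$$\begin{aligned}&q=\mathcal I\big[\mathbb G(r_tr_s)+\mathcal Lq+\langle r_t'r_su\rangle\cdot\beta(t)+\langle r_tr_s'u\rangle\cdot\beta(s)\big],\\ &K_t\beta(t)+\mathbb G(vr_t)+\tfrac12\langle vr_t''\rangle q(t,t)=\Sigma^{-1}(\dot a^*+a^*).\end{aligned}\tag{13}$$

**Theorem 5.** *In Theorem 2, let $d=0$ and $a_{\rm in}=a_0$. For a read-out $w$, set*

$$\tilde w_t=w-\langle wu^Tr_t'\rangle K_t^{-1}v .$$

*Then $\sqrt N\big(N^{-1}\sum_iw_ir_i(t)-\langle wr_t\rangle\big)$ converges in law, locally uniformly on $(0,t_*)$ and jointly for finitely many $w$, to the Gaussian process*

$$\mathbb G(\tilde w_tr_t)+\tfrac12\langle\tilde w_tr_t''\rangle\,q(t,t)+\langle wu^Tr_t'\rangle(\Sigma K_t)^{-1}(\dot a^*+a^*).\tag{14}$$

The proof is in Appendix F. The last term of (14) is deterministic.

Now suppose that $\langle v|u\rangle=\hat V^Tu$ and that the conditional covariance of $v$ given $u$ is constant. Then $K_t=\hat V^T\langle uu^Tr_t'\rangle$, and the read-out $w=u$ gives $\tilde w_t=u-(\hat V^T)^{-1}v$. Given $u$, this vector has mean zero and covariance $(\hat V\hat V^T)^{-1}-I$. The second term of (14) vanishes, and the limiting covariance is

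$$\langle r_tr_s\rangle\big[(\hat V\hat V^T)^{-1}-I\big].$$

This is the finite-time form of (2). It covers Gaussian singular vectors and the rank-one case $u=1$. For general labels, (14) differs from it in two ways. The overlaps are weighted by the neuronal gains, and fluctuations of the input variance contribute through $q$.

### B. Zero Alignment Is Not Sufficient

**Theorem 6.** *Let $D=1$, $\phi=\tanh$, $f=0$ and $a_{\rm in}=0$, with normalized labels. Let $k$ be the least odd integer with $m_k=\langle vu^k\rangle\ne0$. Suppose that $3\le k<\infty$, so that $\hat V=0$, and that $(-1)^{(k+1)/2}m_k>0$. Then, locally uniformly in $t>0$,*

$$N^{1/(2k)}\,\hat r^N(t)\ \Longrightarrow\ \langle r_t'\rangle\left(\frac{k!\;\mathbb G(vr_t)}{|m_k\langle\phi^{(k)}(x_t)\rangle|}\right)^{1/k},$$

*where the real root is taken and the mean-field neuron has control $a=0$.*

The proof is in Appendix F. Every odd $k\ge3$ occurs: take $u$ standard Gaussian and $v$ the normalized $k$th Hermite polynomial of $u$, with the appropriate sign. These networks all have orthogonal singular vectors in the limit. Their fluctuations are non-Gaussian and vanish, at a different rate for each $k$.

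## V. Biologically Relevant Examples

### A. Heterogeneous In- and Out-Degrees

As in [8], model an inhibitory population by $u=k^{\rm in}$ and $v=-k^{\rm out}$, where the relative degrees are independent, positive and of mean one. Take $\phi=\tanh$, $\Sigma=\sigma$ and $|f|<\sigma$. The function $F=f-\sigma\langle\phi_\Delta(k^{\rm in}\alpha)\rangle$ has negative derivative in $\alpha$ and one zero, so Theorem 5 applies when the network starts there.

For the population mean, $w=1$, we find $\tilde w_t=1-k^{\rm out}$. The limiting covariance is

$$\langle r_tr_s\rangle\big(\langle(k^{\rm out})^2\rangle-1\big).$$

The alignment formula gives instead the factor $\langle(k^{\rm out})^2\rangle-1/\langle(k^{\rm in})^2\rangle$ ([8], Appendix G2). The difference is qualitative. With uniform out-degrees, balance pins the population mean however broad the in-degree distribution is.

### B. An Inhibitory Ring with Untuned Drive

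Let $\theta$ be uniform on the circle, and let $(\lambda,\mu)$ be bounded, independent of $\theta$, and such that (12) holds. Take $\phi=\tanh$, $\Sigma=I$, and

$$u=(1,\lambda\theta),\qquad v=-(J_0,\mu\theta),\qquad f=(f_0,0,0).$$

The mean weights $-(J_0+\lambda_i\mu_j\,\theta_i\cdot\theta_j)/\sqrt N$ are all negative for large $J_0$.

By symmetry, it suffices to solve the first two balance equations at $\alpha=(\alpha_0,\rho,0)$. For $f_0=0$ they have the solution $(0,\rho(\Delta))$. Their Jacobian there is diagonal, with negative entries $-J_0\langle r'\rangle$ and $-\partial_\rho\Gamma$. The implicit function theorem gives an attracting ring of balanced states for all $\Delta\le\Delta_{\max}$ and all $f_0$ in an interval around zero.

Theorem 2 applies with $d=1$. A bump of activity started at angle zero has initial angular velocity $-\mathbb G(\mu\theta_2r_0)/\rho$, whose variance is positive. The bump therefore moves randomly at $N=\infty$, for an open range of uniform drives.

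## VI. Discussion

The size of macroscopic fluctuations depends on the zero set of the nonlinear map $F$. A nondegenerate stable zero gives Gaussian fluctuations on the scale $N^{-1/2}$. The degenerate zeros of Theorem 6 give intermediate powers. An attracting continuum lets microscopic fluctuations act at order one. The alignment matrix does not determine which case occurs.

Our results concern $N\to\infty$ on fixed time intervals. They hold at every gain, including gains at which the microscopic dynamics are expected to be chaotic, but we prove neither chaos nor convergence to a stationary state. Probabilities include the draw of the connectivity, so $\xi$ contains quenched as well as temporal variability. The amplitude in Theorem 3 is independent of $N$ but becomes small near full alignment, and the probabilities in part (b) may be small. When $\Sigma\hat V^T$ is stable, the sphere coexists with a stable balanced state at $a=0$.

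### Relationship to Previous Work

Order-one fluctuations from non-aligned structure were studied in [5,7], and amplification by feedforward structure in [6]. Hayakawa and Fukai [7], and recently Sherf et al. [9], derived self-consistent laws for a collective field by nonrigorous methods. Those equations are of the type of (10) with $P=I$ and no strong constraint.

Shaham and Burak [10] obtained a line of balanced states, with chaos-driven diffusion along it, by tuning the mutual inhibition of two networks. For weak low-rank coupling, symmetry is known to produce ring attractors [11], and non-Gaussian singular vectors are known to produce rich nonlinear dynamics [12]. Theorem 3 combines these two ideas with strong coupling, where a finite-size effect becomes a leading-order one.

Rigorous mean-field limits for asymmetric Gaussian couplings go back to [13]. MacLaurin and Vilanova [14] proved deterministic balanced limits for networks without quenched random couplings.

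Our proof uses the Gaussian conditioning method of [15,16]. Representing a large random matrix by an operator is also an existing idea (see, e.g., [17]). Equation (10) is a version with memory of the reduction of large-drift systems to a manifold [18]. Viewing a sample constraint as a mean function plus a Gaussian process has a static analogue in the theory of weak identification [19]. The new technical step is a chaining argument that runs over controls and over adaptive queries to $J$ together.

### Conclusion

A tightly balanced network can generate order-one macroscopic fluctuations with an invertible, even nearly orthogonal, alignment matrix. Incomplete alignment makes this possible by making the balance equations nonlinear.

# Appendix

Constants $C,c>0$ may depend on $T$, $R$, the read-outs and the model, but not on $N$ or the control. We use four standard facts.

**(F1)** If a separable process has increments with sub-Gaussian norm at most $d(p,p')$, then with probability at least $1-2e^{-z^2}$ its oscillation is at most $C\big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+z\operatorname{diam}\big)$. Here $\mathcal N$ is the covering number for $d$. A Gaussian process for which the integral is finite has a bounded, uniformly continuous version ([20], Section 8.1; [21], Section 2.2).

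**(F2)** Consider square-integrable functions indexed by a bounded subset of a Euclidean space, and Lipschitz in the index with a square-integrable constant. Their empirical process over i.i.d. samples converges in law in the supremum norm and is asymptotically equicontinuous ([22], Example 19.7).

**(F3)** A tight Gaussian element of a space of bounded functions has paths that are uniformly continuous for its $L^2$ distance ([21], Example 1.5.10).

**(F4)** If $\xi$ is a centered Gaussian element of a separable Banach space and $Z$ is a real variable jointly Gaussian with it, then $\mathbb E[\xi Z]$ lies in the support of $\xi$ ([23], Section 3.6).

## Appendix A - Mean-Field Theory for All Controls

Take a probability space generated by the following independent variables: a label $\omega$, a variable $x^0\sim\mathcal N(0,\Delta_0)$, standard Gaussians $z_1,z_2,\dots$, and countably many random signs. Let $\mathcal H$ be its $L^2$ space, choose an orthonormal basis $(e_k)$, and define $\mathsf Je_k=gz_k$.

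The variables $\mathsf Jy$, $y\in\mathcal H$, are jointly Gaussian and independent of $\omega$, $x^0$ and the signs. They satisfy $\langle\mathsf Jy\,\mathsf Jy'\rangle=g^2\langle yy'\rangle$, and hence $\|\mathsf Jy\|_p\le C_p\|y\|_2$ for all $p<\infty$.

The equations

$$x_t=e^{-t}x^0+\mathsf Jy_t,\qquad y_t=\int_0^te^{s-t}\phi(u\cdot a(s)+x_s)\,ds\tag{A1}$$

are globally Lipschitz in $\mathcal H$, so they have a unique solution. Its covariance satisfies (5). The controlled finite network obeys the same equations with $J$ in place of $\mathsf J$.

In every $L^p$, the map $t\mapsto x_t$ is Lipschitz. Gronwall's inequality gives

$$\|y_t^a-y_t^{\bar a}\|_2+\|x_t^a-x_t^{\bar a}\|_p+|\Delta^a(t)-\Delta^{\bar a}(t)|\le C_p\int_0^t|a-\bar a|.\tag{A2}$$

The derivative $\dot\Delta^a=-2\Delta_0e^{-2t}+2g^2\langle y_t(r_t-y_t)\rangle$ is bounded. Replacing $a$ by $\bar a$ changes it by at most $C\big(|a(t)-\bar a(t)|+\int_0^t|a-\bar a|\big)$.

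For a smooth function $\psi$ with bounded derivatives, Gaussian interpolation gives

$$\langle\psi\rangle_{Q'}-\langle\psi\rangle_Q=\tfrac12\sum_{j,k}\langle\partial_j\partial_k\psi\rangle_Q\,(Q'-Q)_{jk}+O(|Q'-Q|^2).\tag{A3}$$

Here $\langle\cdot\rangle_Q$ averages over $\mathcal N(0,Q)$, and $Q,Q'$ may be singular.

For equations involving $\mathcal I$, we apply Gronwall's inequality to $\tau\mapsto\sup_{t,s\le\tau}|k(t,s)|$. This shows that (5), (6) and (13) have unique solutions. It also shows that the solutions of the linear equations (6) and (13) depend continuously on their forcing in the supremum norm.

## Appendix B - Proof of the Uniform Central Limit Theorem

Write $\|y\|^2=N^{-1}\sum_iy_i^2$ and $x^0=\sqrt{\Delta_0}\,\zeta_0$. A *state* is a pair $\mathbf y=(c,y)\in\mathbb R\times\mathbb R^N$. Its field is $X(\mathbf y)=c\zeta_0+Jy$. We give states the inner product $cc'+g^2y\cdot y'/N$. The controlled network has state $\mathbf y^a(t)=(\sqrt{\Delta_0}e^{-t},y^a(t))$.

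We use test functions

$$\psi(\omega;\alpha,\alpha',X,X')=w\,\phi(u\cdot\alpha+X)\,\chi(u\cdot\alpha'+X'),\qquad\chi\in\{1,\phi\},$$

with $|\alpha|,|\alpha'|\le R$. They are Lipschitz in the last four arguments with constant $C\varkappa(\omega)$, where $\varkappa=(1+|w|)(1+|u|)^{4D}$. We treat one test function; the argument for finitely many is identical.

Let $\Psi(\omega;\alpha,\alpha',Q)$ be the average of $\psi$ over $(X,X')\sim\mathcal N(0,Q)$, and let $\bar\Psi$ be its further average over $\omega$. For two states with Gram matrix $Q$, set

$$\mathbb G_N=\frac1{\sqrt N}\sum_i\Big[\psi\big(\omega_i;\alpha,\alpha',X_i(\mathbf y),X_i(\mathbf y')\big)-\bar\Psi(\alpha,\alpha',Q)\Big]=S_N+R_N.\tag{B1}$$

Here $S_N$ is the same sum centered by $\Psi(\omega_i;\alpha,\alpha',Q)$, and $R_N$ is the empirical process of the labels applied to $\Psi$.

For $\gamma=(a,t,s,\alpha,\alpha')$, let $\mathbb G_N(\gamma)$ be (B1) at the states $\mathbf y^a(t),\mathbf y^a(s)$. Let $\psi_\gamma=\psi(\omega;\alpha,\alpha',x_t^a,x_s^a)\in\mathcal H$. Steps B1–B5 prove that

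$$\mathbb G_N(\gamma)\Longrightarrow\mathbb G(\psi_\gamma)\quad\text{in the supremum norm over }\gamma.\tag{B2}$$

Call the labels *good* if $N^{-1}\sum_i\varkappa(\omega_i)^2\le2\langle\varkappa^2\rangle$. Let $\mathcal E_N$ be the event that the labels are good, $\|J\|_{\rm op}\le3g$ and $\|\zeta_0\|\le2$. Its probability tends to one.

### B1 - Adaptive Queries

Let $y^{(1)},\dots,y^{(K)}$, with $K\le N$, be vectors such that each is a measurable function of the labels, $\zeta_0$, auxiliary independent signs, and the earlier products $Jy^{(l)}$. We call them *queries*.

Orthonormalize them in order with respect to $\|\cdot\|$, obtaining $b_1,\dots,b_K$. If a query adds no new direction, choose a new orthogonal unit vector measurably.

Given all information preceding $Jb_k$, the vector $b_k$ is known. Moreover, $J$ restricted to the orthogonal complement of $b_1,\dots,b_{k-1}$ still has its original Gaussian law. This follows by induction, because orthogonal projections of a standard Gaussian vector are independent. Hence the vectors $\zeta_k=Jb_k/g$ are independent standard Gaussians, independent of the labels, the signs and $\zeta_0$.

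We have $Jy^{(k)}=\sum_{l\le k}L^N_{kl}\zeta_l$. Here $L^N$ is lower triangular with nonnegative diagonal, and $L^N(L^N)^T$ is $g^2$ times the Gram matrix of the queries. Put $Z_i=(\zeta_{0i},\dots,\zeta_{Ki})$. The state $(c,y^{(k)})$ then has field $X_i=Z_i\cdot\ell$, where $\ell=(c,L^N_{k\cdot})$. The map from these states to the vectors $\ell$ preserves inner products.

### B2 - A Bound in Finite Dimension

Condition on good labels. For $p=(\alpha,\alpha',\ell,\ell')$ in a ball of fixed radius, let

$$S(p)=\frac1{\sqrt N}\sum_i\big[\psi(\omega_i;\alpha,\alpha',Z_i\cdot\ell,Z_i\cdot\ell')-\Psi(\omega_i;\alpha,\alpha',\operatorname{Gram}(\ell,\ell'))\big].$$

The increment $S(p)-S(\bar p)$ is a sum of independent centered terms with sub-Gaussian norms at most $C\varkappa(\omega_i)|p-\bar p|/\sqrt N$. Its own norm is therefore at most $C|p-\bar p|$.

Apply (F1) to these increments, indexed by the pairs with $|p-\bar p|\le\delta\le1$. In the sub-Gaussian distance, this index set has diameter at most $C\delta$ and $\log\mathcal N(\epsilon)\le CK\log(C/\epsilon)$. With probability at least $1-2e^{-z^2}$,

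$$\sup_{|p-\bar p|\le\delta}|S(p)-S(\bar p)|\le C\delta\big(\sqrt{K\log(2/\delta)}+z\big).\tag{B3}$$

The bound is uniform in $p$. By B1, it therefore applies to $S_N$ at the random states built from the queries.

### B3 - Finitely Many Approximating Schemes

Let $\tau=\tau_n=T2^{-n}$ be small. For a probability measure $\nu$ on $\{|\alpha|\le R\}$, put

$$\Phi_\nu(u,x)=\int\phi(u\cdot\alpha+x)\,\nu(d\alpha).$$

Partition the ball into at most $C\tau^{-1/4}$ cells of diameter at most $\tau^{1/(4D)}$. On each cell, expand in $\alpha$ to order $4D-1$. The remainder is at most $C|u|^{4D}\tau$.

Up to this error, $\Phi_\nu$ depends on $\nu$ only through $C\tau^{-1/4}$ bounded local moments. Round these to precision $\tau^{5/4}$, and keep one measure from each nonempty class. This gives a set $\mathcal M_n$ with $\log|\mathcal M_n|\le C\tau^{-1/2}$. For every $\nu$, some $\nu'\in\mathcal M_n$ satisfies $|\Phi_\nu-\Phi_{\nu'}|\le C\varkappa\tau$.

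A *scheme* of level $n$ is a sequence $\nu_0,\dots,\nu_{2^n-1}$ in $\mathcal M_n$. There are at most $\exp(C\tau^{-3/2})$ schemes. Starting from $y_0=0$, a scheme generates states by the coordinatewise recursion

$$\mathbf y_k=\big(\sqrt{\Delta_0}e^{-k\tau},\,y_k+\tau\varepsilon_k\big),\qquad y_{k+1}=(1-\tau)y_k+\tau\,\Phi_{\nu_k}\big(u,X(\mathbf y_k)\big).$$

Here $\varepsilon_k$ is a vector of independent signs, drawn afresh for each level, scheme and step. The signs serve only to make a Gram matrix nonsingular in B5. Since $|y_k|\le\sup|\phi|$ coordinatewise, all states are uniformly bounded.

To a control $a$, assign the scheme in which $\nu_k$ approximates the distribution of $a(s)$ for $s$ uniform on $[k\tau,(k+1)\tau]$. On $\mathcal E_N$, the paths $x^a$ and $y^a$ are Lipschitz in $t$ for $\|\cdot\|$, uniformly in $a$. The true trajectory thus satisfies the recursion up to an error $C\tau^2$ per step. By the discrete Gronwall inequality, on $\mathcal E_N$,

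$$\sup_{a,t}\operatorname{dist}\big(\mathbf y^a(t),\mathbf y_{\lfloor t/\tau\rfloor}\big)\le C\tau.\tag{B4}$$

The same construction and bound hold in $\mathcal H$. Let $\mathbb G_N^n(\gamma)$, $S_N^n(\gamma)$ and $\psi_\gamma^n$ denote the quantities obtained by using level-$n$ states in place of the true ones.

### B4 - Chaining

Running one scheme of level $n$ and one of level $n+1$ takes $K\le C/\tau_n$ queries. Provided $K\le N$, apply (B3) with $\delta=C\tau_n$ and $z=C'\tau_n^{-3/4}$.

For large $C'$, a union bound over all pairs of schemes has failure probability at most $2\exp(-\tau_n^{-3/2})$. Off this failure event and on $\mathcal E_N$, (B4) gives

$$\sup_\gamma|S_N^{n+1}(\gamma)-S_N^n(\gamma)|\le C\tau_n^{1/4}.$$

Sum these bounds up to a level $n_*$ with $2^{n_*}\asymp N^{3/4}$, so that $K\le N$ throughout. At that level, Cauchy–Schwarz and (B4) give, on $\mathcal E_N$,

$$\sup_\gamma|S_N(\gamma)-S_N^{n_*}(\gamma)|\le C\sqrt N\,\tau_{n_*}\to0 .$$

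By (A3), $\Psi$ is Lipschitz in $(\alpha,\alpha',Q)$ with constant $C\varkappa$. So $R_N$ is asymptotically equicontinuous, by (F2). Its arguments at the true states and at the level-$n$ states differ by at most $C\tau_n$. Altogether, for every $\epsilon>0$,

$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sup_\gamma|\mathbb G_N-\mathbb G_N^n|>\epsilon\Big)=0.\tag{B5}$$

### B5 - The Limit

Fix finitely many levels, and run all their schemes one after another. This makes a fixed number of queries.

The corresponding queries in $\mathcal H$ have a positive-definite Gram matrix. Indeed, each contains its own sign, while the variables $y_k\in\mathcal H$ are independent of all signs. Let $L$ be the Cholesky factor of $g^2$ times this matrix.

We claim that $L^N\to L$ in probability. Suppose the first $k-1$ rows converge. Each of the first $k$ queries is, coordinatewise, a bounded Lipschitz function of earlier fields. Replacing $L^N$ by $L$ in those fields therefore changes the query by $o(1)$ in $\|\cdot\|$. After this replacement, the coordinates are i.i.d. copies of the queries in $\mathcal H$. The law of large numbers gives convergence of their Gram matrix. Continuity of the Cholesky factorization at positive-definite matrices then gives convergence of row $k$.

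By B1, $\mathbb G_N^n$ is the empirical process of the i.i.d. pairs $(\omega_i,Z_i)$ for the functions $\psi(\omega;\alpha,\alpha',Z\cdot\ell,Z\cdot\ell')$. It is evaluated at random vectors $\ell,\ell'$ that converge to constants. By (F2), $\mathbb G_N^n\Rightarrow\mathbb G(\psi_\gamma^n)$ in the supremum norm, jointly over the chosen levels.

Together with (B5), this shows that the fields $\mathbb G(\psi_\gamma^n)$ are Cauchy in probability in the supremum norm. Since $\psi_\gamma^n\to\psi_\gamma$ in $\mathcal H$, their limit is a version of $\mathbb G(\psi_\gamma)$. Using (B5) once more proves (B2).

A field of level $n$ is a finite list of continuous functions of $(\alpha,\alpha')$. For fixed $N$, $\mathbb G_N$ is the pathwise uniform limit of $\mathbb G_N^n$. All our fields are therefore random elements of one separable Banach space.

### B6 - The Fluctuating Variance

Let $\Delta_N^a(t,s)$ be the inner product of $\mathbf y^a(t)$ and $\mathbf y^a(s)$. By (A1),

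$$\Delta_N^a=\Delta_0e^{-t-s}+\mathcal I\big[r^a(t)\cdot r^a(s)/N\big].\tag{B6}$$

Let $Q_N$ be the Gram matrix of these two states. Its entries are values of $\Delta_N^a$. By (B1),

$$\frac1N\sum_iw_i\,r_i^a(t)\,\chi(h_i^a(s))=\bar\Psi\big(a(t),a(s),Q_N\big)+\frac{\mathbb G_N}{\sqrt N}.\tag{B7}$$

Insert (B7), with $w=1$ and $\chi=\phi$, into (B6), and subtract (5). Gronwall's inequality gives

$$\sup_{a,t,s}|\Delta_N^a-\Delta^a|\le CN^{-1/2}\sup|\mathbb G_N|.$$

By (A3), $\sqrt N(\Delta_N^a-\Delta^a)$ then solves (6) with $\mathbb G_N$ in place of $\mathbb G$, up to a uniform error $CN^{-1/2}\sup|\mathbb G_N|^2$. It therefore converges to $q^a$, jointly with (B2). Expanding (B7) with $\chi=1$ gives (7). ∎

By Skorokhod's theorem, we may now realize the networks so that (B2) holds almost surely, for all integers $R$. The estimates in B6 are pathwise, so (7) also holds almost surely. From here on, constants may depend on this realization.

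## Appendix C - Regularity of the Limiting Field

Call a field $\xi_t[a]$ *admissible* if, for each $R$, it has the following properties on controls bounded by $R$.

1. It is bounded and depends only on $a|_{[0,t]}$.
2. It is uniformly continuous as a function of $t$, $a(t)$ and $a\in L^1$.
3. For each $\Lambda$ there is an $L$ such that $|\xi_t[a]-\xi_t[\bar a]|\le L\sup_{s\le t}|a(s)-\bar a(s)|$ for all $\Lambda$-Lipschitz $a,\bar a$.

**Lemma.** *Almost surely, $\Xi^w$ is admissible.*

*Proof.* By (F3) and (A2), $\mathbb G(\psi_\gamma)$ is bounded, depends only on the past of the control, and is uniformly continuous in $t,s,\alpha,\alpha'$ and $a\in L^1$. Gronwall's inequality in (6) passes these properties to $q^a$. This proves 1 and 2.

For 3, let $a,\bar a$ be $\Lambda$-Lipschitz. Put $b=a-\bar a$ and

$$d_t=\int_0^1\phi'\big(zh_t^a+(1-z)h_t^{\bar a}\big)\,dz .$$

By (A1), the difference $\delta r_t=r_t^a-r_t^{\bar a}$ solves

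$$\delta r_t=d_t\Big(u\cdot b(t)+\int_0^te^{t'-t}\,\mathsf J\,\delta r_{t'}\,dt'\Big).$$

Hence

$$\delta r_t=d_tu\cdot b(t)+\int_0^tk(t,\tau)\cdot b(\tau)\,d\tau,\tag{C1}$$

where the kernel $k(t,\tau)\in\mathcal H^D$ solves

$$k(t,\tau)=d_t\Big(e^{\tau-t}\,\mathsf J(d_\tau u)+\int_\tau^te^{t'-t}\,\mathsf Jk(t',\tau)\,dt'\Big).$$

Give controls the supremum norm. The bounded variables $r_t$ and $d_t$ are Lipschitz functions of $(a,\bar a,t)$ with values in every $L^p$. Now use Hölder's inequality, the bound $\|\mathsf Jy\|_p\le C_p\|y\|_2$ and Gronwall's inequality. They show that $k$ is bounded and Lipschitz in $(a,\bar a,t,\tau)$, first in $L^2$ and then, by its equation, in every $L^p$.

Let $Y$ stand for $1$, $r_s^a$ or $r_s^{\bar a}$. The families $wYd_tu$ and $wYk(t,\tau)$ are Lipschitz images in $\mathcal H^D$ of an index set with $\log\mathcal N(\epsilon)\le C/\epsilon$. By (F1), $\mathbb G$ is bounded and continuous on them.

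Multiply (C1) by $wY$ and apply $\mathbb G$. By linearity, $\mathbb G$ passes through the integral almost surely for a countable dense set of indices, and by continuity for all indices. Thus

$$|\mathbb G(wY\delta r_t)|\le L\sup_{\tau\le t}|b(\tau)| .$$

This gives the Lipschitz bound for $\mathbb G(wr_t)$. It also gives it for $\mathbb G(r_tr_s)$, with the supremum taken up to $\max(t,s)$. The coefficients in (6) and (7) obey the same bounds, by (A2). Gronwall's inequality completes the proof. ∎

## Appendix D - Motion Along Balanced Manifolds

We prove Theorem 2. The argument is deterministic. It uses only that $\xi^N\to\xi$ uniformly on bounded controls and that $\xi$ is admissible.

**Geometry.** Let $F'=(A,\partial_\Delta F)$. The tangent space of $\mathcal B$ lies in $\ker F'$, so

$$\operatorname{rank}F'\le D-d\le\operatorname{rank}A .$$

Hence $F'$ and $A$ have the same range, of dimension $D-d$, and the tangent space equals $\ker F'$. The kernel of $A$ has dimension $d$, which is the algebraic multiplicity of the eigenvalue zero. So $P$ is well defined and smooth, $PF'=0$, and all eigenvalues of $A-P$ have negative real part.

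Fix a compact neighborhood $\mathcal K$ of $(a_0,\Delta_0)$ in $\mathcal B$. For $p$ in a thin tube around $\mathcal K$, let $\bar p$ be the nearest point of $\mathcal B$. Since $F'$ is injective on the normal space, Taylor's formula gives

$$c|p-\bar p|\le|F(p)|\le C|p-\bar p|,\qquad|P(\bar p)F(p)|\le C|F(p)|^2.\tag{D1}$$

**Balance is maintained.** Let $p=(a^N,\Delta^{a^N})$, stopped when it leaves the tube or when $\bar p$ reaches the boundary of $\mathcal K$. By (9) and (D1),

$$\frac{d}{dt}F(p)=\sqrt N\big[(A-P)(\bar p)\,F+O(|F|^2)\big]+O(1).$$

Let $S(\bar p)$ be the positive-definite solution of $(A-P)^TS+S(A-P)=-I$. It is smooth, so $|\dot S|\le C(1+\sqrt N|F|)$. Therefore

$$\frac d{dt}F^TSF\le-\sqrt N|F|^2+C\sqrt N|F|^3+C|F| .$$

If $|F|$ is small at a time $t_0$, it follows that

$$|F(p(t))|\le C|F(p(t_0))|\,e^{-c\sqrt N(t-t_0)}+CN^{-1/2}.\tag{D2}$$

In particular, $p$ cannot exit through the side of the tube.

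**The initial layer.** On bounded intervals of $s$, the path $a^N(s/\sqrt N)$ converges to the solution of $d\alpha/ds=F(\alpha,\Delta_0)$. So there are times $t_N\to0$ with $p(t_N)\to(a_0,\Delta_0)$.

By (D2), we have $|F|\le CN^{-1/2}$ after a further time $CN^{-1/2}\log N$. During that time $a^N$ moves by at most $\int(\sqrt N|F|+C)\,dt=o(1)$. From then on $\dot a^N$ is bounded. If $a_{\rm in}=a_0$, this holds from time zero.

**The limit.** Along a subsequence, the stopping times converge to a positive limit. Before that time, $a^N$ converges to a Lipschitz path $a$ with $a(0)=a_0$, both in $L^1$ and locally uniformly for $t>0$. The derivatives converge weakly away from zero. Admissibility gives $\xi_t^N[a^N]\to\xi_t[a]$, and (D1) gives $\sqrt NPF\to0$. Hence

$$F(a,\Delta^a)=0,\qquad P\dot a=P\big(-a+\xi_t[a]\big).$$

Differentiating the first identity gives $(A-P)(I-P)\dot a=A\dot a=-\partial_\Delta F\,\dot\Delta^a$. Together these yield (10).

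Two solutions that stay in a compact subset of $\mathcal B$ are both Lipschitz. By property 3 and Appendix A, their derivatives differ by at most $C\sup_{s\le t}|a-\bar a|$. They therefore coincide.

Every subsequential limit is thus the same solution, and it runs until time $T$ or until it meets the boundary of $\mathcal K$. Exhausting $\mathcal B$ by such sets gives the maximal solution and convergence of the full sequence before $t_*$. Convergence of $\hat r^N$ follows from (7) with $w=u$. ∎

The same compactness and uniqueness argument gives a fact used below. If admissible fields converge uniformly to an admissible field, and the solutions of (10) stay in a fixed compact subset of $\mathcal B$, then the solutions converge uniformly.

## Appendix E - Constructing Order-One Fluctuations

We prove Theorem 3.

### E1 - A Law with Prescribed Alignment

Let $H_\Delta(y)=\langle\theta_1\phi_\Delta(y\theta_1)\rangle$, so that $\Gamma(\rho,\Delta)=\langle\mu H_\Delta(\lambda\rho)\rangle$. We have $H_\Delta(0)=0$ and $H_\Delta'>0$. By dominated convergence, as $y\to\infty$ and uniformly in $\Delta\in[0,\Delta_{\max}]$,

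$$H_\Delta(y)\to H_\infty:=\langle|\theta_1|\rangle,\qquad yH_\Delta'(y)\to0 .$$

Choose $0<y_1<y_2$ with $H_\Delta(y_1)<H_\infty/2<H_\Delta(y_2)$ for all such $\Delta$. We use three types of neuron:

| probability | $\lambda$ | $\mu$ |
|---|---|---|
| $(1-p)/2$ | $\delta$ | $\delta$ |
| $(1-p)/2$ | $\Lambda\delta$ | $-\delta/2$ |
| $p$ | $p^{-1/2}$ | $p^{-1/2}$ |

Then

$$\Gamma(\rho,\Delta)=\frac{(1-p)\delta}2\Big[H_\Delta(\delta\rho)-\tfrac12H_\Delta(\Lambda\delta\rho)\Big]+\sqrt p\,H_\Delta(\rho/\sqrt p).$$

As $\Lambda\to\infty$, the bracket, viewed as a function of $y=\delta\rho$, tends to $H_\Delta(y)-H_\infty/2$ in $C^1[y_1,y_2]$. For large $\Lambda$ it therefore satisfies (12) with $\rho_j=y_j/\delta$. As $p\to0$, the last term tends to zero in $C^1[\rho_1,\rho_2]$. Both limits are uniform in $\Delta$.

Choose first $\Lambda$ large, then $\delta$ with $\Lambda\delta$ small, and then $p$ small. Then (12) holds. Also, $\langle\lambda^2\rangle$, $\langle\mu^2\rangle$ and $\langle\lambda\mu\rangle$ all equal $1+O(\Lambda^2\delta^2)$.

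Multiplying $\lambda$ and $\mu$ by positive constants preserves (12), after rescaling $\rho_1,\rho_2$. We may thus arrange that $\langle\lambda^2\rangle=\langle\mu^2\rangle=D$ and that $s:=\langle\lambda\mu\rangle/D$ exceeds $\|\hat V\|_{\rm op}$. Set

$$B=-\hat V^T/s,\qquad B'=(I-BB^T)^{1/2}.$$

Then $\langle uu^T\rangle=\langle vv^T\rangle=I$ and $\langle uv^T\rangle=-sB^T=\hat V$. The hypotheses on $\hat V$ make $B'$ invertible and the symmetric part of $\Sigma B$ positive definite.

### E2 - The Sphere of Balanced States

Now take any law satisfying (11) and (12), and write $n=\alpha/|\alpha|$. In the region $\rho_1<|\alpha|<\rho_2$, $0<\Delta<\Delta_{\max}$, the zero set of $F$ is the smooth manifold $\mathcal B=\{|\alpha|=\rho(\Delta)\}$. On it,

$$A=-\partial_\rho\Gamma\;\Sigma Bnn^T,\qquad P=I-\frac{\Sigma Bnn^T}{n^T\Sigma Bn}.$$

The nonzero eigenvalue of $A$ is $-\partial_\rho\Gamma\,n^T\Sigma Bn<0$. So $\mathcal B$ is attracting, with $d=D-1$.

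Under the fast flow, $d|\alpha|/ds=-\Gamma\,n^T\Sigma Bn$. Hence $|\alpha|\to\rho(\Delta_0)$ exponentially from anywhere in the shell. The speed is then integrable, so $\alpha$ converges to a point of the sphere.

Since $\Delta_0e^{-2T}\le\Delta^a(t)\le\Delta_0+g^2$, solutions of (10) stay in a fixed compact subset of $\mathcal B$. Theorem 2 thus holds with $t_*=T$, for every $T$. By isotropy,

$$\hat r(t)=\langle\lambda H_\Delta(\lambda\rho)\rangle\,n(t).$$

The prefactor is positive and continuous on $[\rho_1,\rho_2]\times[0,\Delta_{\max}]$. This proves (a).

The component of (10) orthogonal to $n$ reads

$$\rho\,\dot n=P\,\xi_t[a]+b,\tag{E1}$$

where $|b|$ is bounded by a constant that does not depend on the field.

### E3 - Reversals

For a matrix $\Omega'$, let $Z=\mathbb G(\eta^T\Omega'u)$. The vector $\eta$ is centered and independent of $\theta,\lambda,\mu$ and $x_t$. Hence $\mathbb E[\mathbb G(r_tr_s)Z]=0$, and so $\mathbb E[q^aZ]=0$. It follows that

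$$\mathbb E\big[\xi_t[a]\,Z\big]=\Sigma B'\Omega'\langle ur_t^a\rangle .$$

Since $\Sigma B'$ is invertible, (F4) shows that the admissible field $\Omega\langle ur_t^a\rangle$ lies in the support of $\xi$ for every matrix $\Omega$. By the continuity noted after the proof in Appendix D, the solution driven by this field lies in the support of the limiting trajectory.

Let $\Pi$ be the orthogonal projection onto a plane containing $n(0)$. Let $\mathsf R$ be rotation by a right angle in that plane, extended by zero on its orthogonal complement. Choose

$$\Omega=\kappa\mathsf R-\kappa'(I-\Pi),$$

and put $n_\perp=(I-\Pi)n$. We have $P\mathsf Rn=\mathsf Rn$ and $Pn_\perp=n_\perp+O(|n_\perp|^2)$. So (E1) becomes

$$\rho\,\dot n=|\hat r|\,\big[\kappa\mathsf Rn-\kappa'n_\perp+O(\kappa'|n_\perp|^2)\big]+b .$$

The rotation does not enter the equation for $n_\perp$, and $n_\perp(0)=0$. For large $\kappa'$, we therefore have $|n_\perp|\le C/\kappa'$ on $[0,T]$, uniformly in $\kappa$. The polar angle of $\Pi n$ then has derivative $\kappa|\hat r|/\rho+O(1)$.

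The increment of this angle over $[t_1,t_2]$ is continuous in $\kappa$ and tends to infinity with $\kappa$. It is therefore an odd multiple of $\pi$ for one value of $\kappa$ and an even multiple for another. For large $\kappa'$, these two solutions satisfy the two strict inequalities in (b), respectively.

Both events are open, so both have positive probability in the limit. The portmanteau theorem gives (b).

### E4 - The Velocity

Under the hypotheses of (c), $P=I-nn^T$ and $b=0$. Hence

$$\rho\,\dot n=\sigma P\,\Xi_t^v[a].$$

The field $\Xi^v$ is bounded and does not depend on $\sigma$. As $\sigma\to0$, the solution converges uniformly to the solution $a^\circ=\rho(\Delta^{a^\circ})\,n(0)$ for the zero field. Thus $\sigma^{-1}\rho\,\dot n\to P\,\Xi_t^v[a^\circ]$.

Reflections that fix $n(0)$ show that $\langle Pv\,r_t\rangle=\langle Pv\,r_t''\rangle=0$. The limit is therefore $\mathbb G(Pv\,r_t)$, whose covariance is $\langle v_\perp^2r_tr_s\rangle P$. ∎

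## Appendix F - Isolated Balanced States

### F1 - Proof of Theorem 5

Work on $[0,t_1]$ with $t_1<t_*$. By Theorem 2, $a^N\to a^*$ uniformly and $Z^N=\sqrt NF(a^N,\Delta^{a^N})$ is bounded. Since $A$ is invertible, (A2) gives

$$|a^N(t)-a^*(t)|\le CN^{-1/2}+C\int_0^t|a^N-a^*| .$$

So $\beta^N=\sqrt N(a^N-a^*)$ is bounded. By (A2) and step B6, so is $q^N=\sqrt N(\Delta_N^{a^N}-\Delta^{a^*})$.

We next show that $\dot a^N\to\dot a^*$ locally uniformly for $t>0$. We have

$$\dot Z^N=\sqrt N\Big[\partial_\alpha F\,\big(Z^N-a^N+\xi_t^N[a^N]\big)+\partial_\Delta F\,\dot\Delta^{a^N}\Big].$$

Let $t_N\to t>0$. The functions $s\mapsto Z^N(t_N+s/\sqrt N)$, for $s\le0$, are bounded and equicontinuous. Any subsequential limit is a bounded solution on $(-\infty,0]$ of

$$\frac{dZ}{ds}=A_t\big(Z-a^*(t)+\xi_t[a^*]-\dot a^*(t)\big).$$

All eigenvalues of $A_t$ have negative real part, so the only such solution is the equilibrium. By (9), this proves the claim.

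Now expand the exact identities (3), (B6) and (B7) around $(a^*,\Delta^{a^*})$, using (A3). By (B2) and uniform continuity, $\mathbb G_N$ evaluated along $a^N$ converges to $\mathbb G$ evaluated along $a^*$.

Thus $(\beta^N,q^N)$ satisfies the first equation of (13) up to a uniform $o(1)$. It satisfies the second up to a bounded error that vanishes locally uniformly for $t>0$. Eliminate $\beta^N$ using the second equation. Gronwall's inequality and dominated convergence give $q^N\to q$ uniformly, and then $\beta^N\to\beta$ locally uniformly.

By (B7), the rescaled read-out converges to

$$\langle wu^Tr_t'\rangle\beta(t)+\mathbb G(wr_t)+\tfrac12\langle wr_t''\rangle q(t,t).$$

Substituting $\beta$ from (13) gives (14). This process is affine in $\mathbb G$, hence Gaussian. ∎

### F2 - Proof of Theorem 6

Write $\Sigma=\sigma$. The function $\phi_\Delta$ is odd. Since $\operatorname{sech}^2$ has a positive Fourier transform, $\phi_\Delta^{(k)}(0)$ has sign $(-1)^{(k-1)/2}$. Taylor's formula and the sign hypothesis give

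$$F(\alpha,\Delta)=-c(\Delta)\,\alpha^k\big(1+O(\alpha^2)\big),\qquad c(\Delta)=\frac{\sigma\,|m_k\phi_\Delta^{(k)}(0)|}{k!}>0,$$

uniformly over the compact range of $\Delta$.

The field $\xi^N$ is bounded while $|a^N|\le1$. For large $C$, the right side of (9) therefore points inward at $|a^N|=CN^{-1/(2k)}$. So $b^N=N^{1/(2k)}a^N$ is bounded, and

$$N^{-1/(2k)}\,\dot b^N=-c\big(\Delta^{a=0}(t)\big)\,(b^N)^k+\xi_t[0]+o(1)$$

uniformly in $t$.

Rescale time by $N^{1/(2k)}$ around $t_N\to t>0$, as in F1. Every limit is a bounded solution on $(-\infty,0]$ of $db/ds=-cb^k+\xi_t[0]$. The right side is strictly decreasing in $b$ and has one zero, so the only such solution is $b=(\xi_t[0]/c)^{1/k}$.

By oddness, $\langle vr_t''\rangle=0$ at $a=0$, so $\xi_t[0]=\sigma\mathbb G(vr_t)$. Finally, (7) with $w=u$ gives

$$\hat r^N=\langle r_t'\rangle\,a^N\,(1+o(1))+O(N^{-1/2}).$$

Multiplying by $N^{1/(2k)}$ proves the theorem. ∎
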